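# A SHORT PROOF OF A CORRECTED CENTRAL LIMIT THEOREM FOR KERNEL ESTIMATORS AT A ZERO OF THE SPECTRAL DENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** A 2012 paper of Paparoditis and Politis states that the smoothed periodogram with bandwidth $h$ is asymptotically normal, at a super-efficient rate, at a zero of the spectral density. We show that the statement as printed fails for every bandwidth exponent it allows, and we give a short proof of a corrected version. We assume mild regularity of the kernel, and that the series is a difference, at the frequency of interest, of a series whose physical dependence measures in $L_4$ are summable. At a spectral zero the latter holds whenever $\sum j\delta_{j,4}<\infty$. The limit is normal, at rate $\sqrt{n/h^3}$, when $nh^3\to\infty$. The same argument gives a non-normal limit when $nh\to\infty$ and $nh^3$ has a finite limit. The main tools are summation by parts, Burkholder's inequality and Liapunov's theorem.

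*Key words and phrases.* Coboundary, overdifferencing, physical dependence, quadratic form, smoothed periodogram.

## 1. INTRODUCTION

The classical limit laws for kernel estimators degenerate where the function being estimated vanishes. Paparoditis and Politis [8] studied this situation in two settings. Throughout, $K$ is a symmetric kernel with $\int K=1$, $K_h(u)=K(u/h)/h$, and $h\to0$, $nh\to\infty$.

**(A)** The data $X_1,\dots,X_n$ are i.i.d. with density $f$, and $\hat f_n(x)=n^{-1}\sum_{j=1}^nK_h(x-X_j)$.

**(B)** The data come from a real stationary series with spectral density $f$, and

$$\hat f_n(\lambda)=\frac1n\sum_{j\in\mathbb Z}K_h(\lambda-\lambda_j)\frac{|d_X(\lambda_j)|^2}{2\pi n},\qquad d_X(\lambda)=\sum_{t=1}^nX_te^{-it\lambda},\quad\lambda_j=\frac{2\pi j}n.\tag{1.1}$$

We keep the normalization of [8], under which (1.1) estimates $f/2\pi$, so that constants can be compared. All comments on that work refer to the 2012 text. We have not seen the text of the journal version [9].

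The main result of [8] is its Theorem 3.2, extended in its Theorem 3.3 to an unknown mean. It asserts asymptotic normality of (1.1) at a zero of $f$ for $h\sim Cn^{-\delta}$, $0<\delta<1/2$. The argument combines Krogstad's covariance expansion [5] with the central limit theorem for quadratic forms of Liu and Wu [7]. However, the limiting variance in [7] is proportional to $f^2(\lambda)$, so at a zero that theorem gives only a degenerate limit at the usual rate.

**The statement in [8] cannot be proved as printed, because it is false.** We prove it with four changes, and explain in Section 3 why each is called for:

- the dependence assumption is strengthened;
- normality is claimed only when $nh^3\to\infty$, and the actual limit is found for the other bandwidths;
- the variance is doubled at the frequencies $0$ and $\pm\pi$;
- the kernel is assumed regular enough for its Riemann sums to converge.

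The proof sums by parts before any limit is taken. This exhibits the rate at once, and leaves a boundary term and a quadratic form of ordinary size. One moment inequality then reduces the quadratic form to a sum of i.i.d. variables and also verifies Liapunov's condition. No cumulants or periodogram covariances are needed. Nor do we use the martingale approximation of quadratic forms and the martingale central limit theorem on which [7] and its extension [12] rest.

Several ingredients are known. The differencing representation comes from Gordin's decomposition [4]. Summation by parts has been used for Fourier transforms of differenced data [3] and for kernel estimates from overdifferenced data [11]. Tests for spectral zeros were studied by Lacroix [6]. Our coupling inequalities and $m$-dependent approximation follow Wu [13] and Liu and Wu [7], and the blocking device is Bernstein's. For real series, the normal limit in Lemma 4.2 is essentially a case of [7, Theorem 6]; we prove it directly.

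Section 2 briefly treats setting (A). Section 3 contains the main theorem, the counterexamples and an application. Section 4 contains the proofs.

## 2. DENSITY ESTIMATION FOR INDEPENDENT DATA

For completeness we include a version of [8, Theorem 2.1]. It follows from one change of variables, as in Parzen [10].

**Theorem 2.1.** *In setting (A), let $r\ge2$ be even and $f\in\mathcal C^{(r)}$. Suppose that $f$ and its even derivatives of order below $r$ vanish at $x_0$, and that $c=f^{(r)}(x_0)/r!\neq0$. Assume that $\int u^r(|K|+K^2)\,du<\infty$, and that $f$ is bounded or $K$ has compact support.*

(i) *We have*

$$E\hat f_n(x_0)=h^r\Big(c\int u^rK\,du+o(1)\Big),\qquad \operatorname{Var}\hat f_n(x_0)=\frac{h^{r-1}}n\Big(c\int u^rK^2\,du+o(1)\Big).$$

*Both $o(1)$ terms are $O(h^2)$ if $f\in\mathcal C^{(r+2)}$ and $\int u^{r+2}(|K|+K^2)\,du<\infty$.*

(ii) *If $nh^{r+1}\to\infty$, then $\sqrt{n/h^{r-1}}\,(\hat f_n(x_0)-E\hat f_n(x_0))\Rightarrow N(0,c\int u^rK^2du)$.*

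The boundedness or support condition, and the conditions for the $O(h^2)$ remainders, are not stated in [8]. The extra factor $1/2$ in the limiting variance printed there should be removed.

## 3. ESTIMATION OF THE SPECTRAL DENSITY

### 3.1. Asymptotic results: known mean

Let $\{\varepsilon_t\}$ be i.i.d. For a function $F$ of this sequence, let $F^{(k)}$ be the result of replacing $\varepsilon_k$ by an independent copy. By a *causal process* we mean a mean zero, possibly complex, process $U_t=R(\dots,\varepsilon_{t-1},\varepsilon_t)$. As in [13], put

$$\delta_{j,p}(U)=\|U_j-U_j^{(0)}\|_p,\qquad\Theta_p(U)=\sum_{j\ge0}\delta_{j,p}(U).$$

Fix $\lambda_0\in[-\pi,\pi]$ and write $z=e^{i\lambda_0}$. Let $\eta=1$ if $z^2=1$, and $\eta=0$ otherwise. Theorem 3.2 of [8] assumes the following about the series.

**(P)** $X$ is a real causal process with $\Theta_4(X)<\infty$ and absolutely summable fourth order cumulants. Also $f\in\mathcal C^{(4)}$, and $\lambda_0$ is an isolated zero of $f$ with $f''(\lambda_0)\ne0$.

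Let $f_4$ be the fourth order cumulant spectral density, and let $K$ be a second order kernel with $\int u^4K^2du<\infty$. If $f_4(\lambda_0,-\lambda_0,-\lambda_0)\neq0$, the claim in [8] is normality at rate $\sqrt n$. Otherwise it is normality at rate $\sqrt{n/h^3}$, with variance $f''(\lambda_0)^2(8\pi)^{-1}\int u^4K^2du$.

We work with the following two conditions.

**(D)** $X_t=Y_t-zY_{t-1}$ for a causal process $Y$ with $\Theta_4(Y)<\infty$, which is real if $z^2=1$.

**(K)** $K$ is continuous almost everywhere, and $|K(u)|\le H(|u|)$ for a bounded nonincreasing $H$ with $\int_0^\infty u^2H(u)\,du<\infty$.

Condition (K) covers the Gaussian kernel and all bounded, piecewise continuous kernels of compact support. Some regularity is unavoidable: the sequence $\hat f_n(\lambda_0)$ uses $K$ only on a countable set, where $K$ could be set to zero without changing any integral.

**Proposition 3.1.** *Let $X$ be a real causal process with $\Theta_4(X)<\infty$ and $f(\lambda_0)=0$.*

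(i) *If $\sum_j j\,\delta_{j,4}(X)<\infty$, then (D) holds.*

(ii) *If the fourth order cumulants are absolutely summable, then $f_4(\lambda_0,\cdot,\cdot)\equiv0$.*

By (ii), the $\sqrt n$ case of [8] never occurs under (P), so only the other case needs attention.

Under (D), $Y$ has a continuous spectral density $g$, and $f(\lambda)=|1-ze^{-i\lambda}|^2g(\lambda)$. Hence $g(\lambda_0)=f''(\lambda_0)/2$ whenever $f$ is twice differentiable. Define

$$\tau^2=(1+\eta)\frac{g(\lambda_0)^2}{2\pi}\int u^4K^2(u)\,du.$$

This is $1+\eta$ times the variance given in [8].

**Theorem 3.1.** *Assume (D) and (K), and let $h\to0$ and $nh\to\infty$.*

(i) *If $nh^3\to\infty$, then*

$$\sqrt{n/h^3}\,\big(\hat f_n(\lambda_0)-E\hat f_n(\lambda_0)\big)\Rightarrow N(0,\tau^2),$$

*and the variance of the left side tends to $\tau^2$.*

(ii) *If $nh^3\to c\in[0,\infty)$, then*

$$n\big(\hat f_n(\lambda_0)-E\hat f_n(\lambda_0)\big)\Rightarrow\sqrt c\,Z+\frac{|Y_0-Y_0'|^2-2E|Y_0|^2}{4\pi^2},$$

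*where $Z\sim N(0,\tau^2)$, $Y_0'$ has the law of $Y_0$, and $Z,Y_0,Y_0'$ are independent.*

The theorem does not require summable cumulants, four derivatives of $f$, or a bandwidth of power form.

### 3.2. Asymptotic results: unknown mean

**Theorem 3.2.** *Let $EX_t=\mu$, and suppose that the assumptions of Theorem 3.1 hold for $X_t-\mu$. Then its conclusions hold for (1.1) computed from the centered data $X_t-\bar X_n$.*

Thus, for (1.1) and under our assumptions, the proviso in [8, Theorem 3.3] that $\delta<1/5$ or $K$ has compact support is not needed.

### 3.3. Counterexamples

Suppose $f\not\equiv0$ in Theorem 3.1. Then $|Y_0-Y_0'|^2$ is nonnegative, is not identically zero, and has zero in its support. It is therefore neither constant nor normal. By Cramér's theorem, independent summands of a normal variable are normal or constant, so the limit in (ii) is not normal.

In particular, take $\lambda_0=0$ and $X_t=e_t-e_{t-1}$ with i.i.d. standard normal $e_t$. This series satisfies both (P) and (D). It contradicts the printed statement for $1/3\le\delta<1/2$, and for $\delta<1/3$ it shows that the factor $1+\eta$ is needed.

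Correcting the bandwidth range and the constant is still not enough.

**Proposition 3.2.** *Let $K$ satisfy (K) with $\int u^2K\,du\neq0$, and let $h\sim Cn^{-\delta}$ with $0<\delta<1/3$. There is a process satisfying (P) at $\lambda_0=0$, and even $\sum_jj^{1/2}\delta_{j,4}(X)<\infty$, such that $\sqrt{n/h^3}(\hat f_n(0)-m_n)$ is not tight for any constants $m_n$.*

Hence the weight $j$ in Proposition 3.1(i) cannot be replaced by $j^{1/2}$, even under (P). We do not determine the best exponent.

### 3.4. An application

In the overdifferencing problem of [8, Section 3.3], the null hypothesis is that $X_t=Y_t-Y_{t-1}$ with $Y$ stationary. Condition (D) is then just the dependence condition of [8], placed on $Y-EY$ instead of $X$. Under (D) and (K), Theorem 3.1(i) gives the null law of $\hat f_n(0)-E\hat f_n(0)$ for the customary choice $h\sim Cn^{-1/5}$. There is no need to decide between two rates according to the value of $f_4(0,0,0)$.

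## 4. PROOFS

**Proof of Theorem 2.1:** Since $f\ge0$, its first nonzero derivative at $x_0$ has even order. So $f(x_0-v)=v^r\psi(v)$ with $\psi$ continuous and $\psi(0)=c$. Moreover, $\psi(hu)$ is bounded uniformly over $h\le1$ and $u$ in the support of $K$. Whenever $\int u^r|\Phi|\,du<\infty$ and $\Phi$ vanishes off that support,

$$E\,\Phi\big((x_0-X_1)/h\big)=h^{r+1}\int u^r\Phi(u)\psi(hu)\,du.$$

Dominated convergence with $\Phi=K$ and $\Phi=K^2$ gives (i). The sharper remainders follow from symmetry and $\psi(v)+\psi(-v)-2c=O(v^2)$.

With $\Phi=K^2\mathbf 1(|K|>\epsilon\sqrt{nh^{r+1}})$ the integral tends to zero. This is Lindeberg's condition for the variables $(nh^{r+1})^{-1/2}K((x_0-X_j)/h)$. Their means tend to zero, so the condition survives centering, and (ii) follows. $\square$

From now on, let $\mathcal F_k=\sigma(\varepsilon_t:t\le k)$ and $P_k=E(\cdot|\mathcal F_k)-E(\cdot|\mathcal F_{k-1})$. Since $P_kF=E(F-F^{(k)}|\mathcal F_k)$, we have $\|P_kF\|_p\le\|F-F^{(k)}\|_p$.

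For martingale differences $\xi_k$ and $p\ge2$, Burkholder's inequality [2] and Minkowski's inequality give $\|\sum\xi_k\|_p^2\le C_p\sum\|\xi_k\|_p^2$. Therefore

$$\|F-EF\|_p^2\le C_p\sum_k\|F-F^{(k)}\|_p^2.\tag{4.1}$$

For a causal process $U$, put $\gamma_U(r)=EU_r\bar U_0$. Orthogonality of the $P_k$ gives $\sum_r|\gamma_U(r)|\le\Theta_2(U)^2$. When this is finite, the spectral density $g_U$ is continuous and

$$2\pi g_U(\lambda)=\sum_r\gamma_U(r)e^{-ir\lambda}=\lim_{n\to\infty} n^{-1}\|d_U(\lambda)\|_2^2.\tag{4.2}$$

**Proof of Proposition 3.1:** The series $D_t=\sum_{j\ge0}z^{-j}P_tX_{t+j}$ converges in $L_4$. Let $V\in L_{4/3}$ satisfy $\sum_k\|P_kV\|_{4/3}<\infty$. Expanding $X_r=\sum_kP_kX_r$ and rearranging an absolutely convergent sum gives

$$\sum_rz^{-r}E(X_rV)=\sum_kz^{-k}E(D_k\,P_kV).\tag{4.3}$$

For $V=X_0$, stationarity turns this into $2\pi f(\lambda_0)=E|D_0|^2$. Hence $D_t=0$ for all $t$.

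(i) Put $Y_t=-\sum_{k\ge1}z^{-k}E(X_{t+k}|\mathcal F_t)$. The series converges in $L_4$, because $\|E(X_k|\mathcal F_0)\|_4\le\sum_{j\ge k}\delta_{j,4}(X)$. By Jensen's inequality $\delta_{j,4}(Y)\le\sum_{k>j}\delta_{k,4}(X)$, so $\Theta_4(Y)<\infty$. Finally, $X_t-Y_t+zY_{t-1}=D_t=0$.

(ii) Fix $s,t$ and take

$$V=X_0X_sX_t-\gamma_X(s)X_t-\gamma_X(t)X_s-\gamma_X(t-s)X_0.$$

Then $E(X_rV)=\operatorname{cum}(X_0,X_r,X_s,X_t)$, and Hölder's inequality gives $\sum_k\|V-V^{(k)}\|_{4/3}<\infty$. By (4.3), $\sum_rz^{-r}\operatorname{cum}(X_0,X_r,X_s,X_t)=0$. Now take the Fourier transform in $s$ and $t$. $\square$

Two lemmas prepare the proof of Theorem 3.1. For an $n\times n$ matrix $A$, write

$$|A|^2=\sum_{s,t}|A_{st}|^2,\qquad Q_A(U,V)=\sum_{s,t=1}^nA_{st}\big(U_s\bar V_t-EU_s\bar V_t\big),\qquad Q_A(U)=Q_A(U,U).$$

**Lemma 4.1.** *For causal processes $U,V$, constants $c_t$, and $p\ge2$,*

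$$\Big\|\sum_{t=1}^nc_tU_t\Big\|_p\le C_p\Big(\sum_t|c_t|^2\Big)^{1/2}\Theta_p(U),\qquad\|Q_A(U,V)\|_p\le C_p|A|\,\Theta_{2p}(U)\Theta_{2p}(V).$$

**Proof:** Replacing $\varepsilon_k$ changes the linear form by at most $\sum_t|c_t|\delta_{t-k,p}(U)$ in $L_p$. Apply (4.1) and Young's inequality $\|a*b\|_{\ell^2}\le\|a\|_{\ell^2}\|b\|_{\ell^1}$.

The same replacement changes $Q_A(U,V)$ by

$$\sum_s(U_s-U_s^{(k)})\sum_tA_{st}\bar V_t+\sum_t(\bar V_t-\bar V_t^{(k)})\sum_sA_{st}U_s^{(k)}.$$

By Hölder's inequality and the linear bound, the first term has $L_p$ norm at most

$$C_p\Theta_{2p}(V)\sum_s\delta_{s-k,2p}(U)\Big(\sum_t|A_{st}|^2\Big)^{1/2}.$$

The second term is bounded in the same way, with columns in place of rows. Apply (4.1) and Young's inequality again. $\square$

We also use the following standard fact [1, Theorem 3.2]. If $\xi_{n,i}\Rightarrow\xi^i$ for each $i$, $\xi^i\Rightarrow\xi$, and $\lim_i\limsup_n\|\xi_n-\xi_{n,i}\|_2=0$, then $\xi_n\Rightarrow\xi$.

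**Lemma 4.2.** *Let $Y$ be as in (D), let $h\to0$ and $nh\to\infty$, and let $\kappa\in L_2(\mathbb R)$ be real, even and continuous. Let $A_{st}=\sqrt{h/n}\,b_{t-s}z^{t-s}$, where the numbers $b_r=\bar b_{-r}$ may depend on $n$. Suppose that*

$$\max_{|r|\le M/h}|b_r-\kappa(rh)|\to0\ \text{ for each }M>0,\qquad|A|^2\to\int\kappa^2.\tag{4.4}$$

*Put $\sigma^2=(1+\eta)(2\pi g(\lambda_0))^2\int\kappa^2$. Then $\operatorname{Var}Q_A(Y)\to\sigma^2$, and $(Q_A(Y),Y_0,Y_n)\Rightarrow(G,Y_0,Y_0')$, where $G\sim N(0,\sigma^2)$, $Y_0'$ has the law of $Y_0$, and the three limits are independent.*

**Proof:** *Step 1: independent blocks.* Suppose first that $Y_t$ is a bounded function of $\varepsilon_{t-m},\dots,\varepsilon_t$. Fix $M$ and put $\ell=\lfloor\sqrt{n/h}\rfloor$, so that $\ell h\to\infty$ and $\ell/n\to0$. In $\{1,\dots,n\}$ choose $N\sim n/\ell$ intervals of $\ell$ integers, at distance more than $m$ from one another and from $0$ and $n$.

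Form $A'$ by keeping the entries of $A$ for which $s,t$ lie in the same interval and $2m<|t-s|\le M/h$, and setting the rest to zero. Each such lag $r$ is kept $N(\ell-|r|)\sim n$ times. By (4.4),

$$|A'|^2\to\int_{-M}^M\kappa^2,\qquad|A-A'|^2=|A|^2-|A'|^2\to\int_{|x|>M}\kappa^2.\tag{4.5}$$

Let $T=\sum_{s<t}A'_{st}Y_s\bar Y_t$, summed over the first interval; note that $ET=0$. Then $Q_{A'}(Y)$ is a sum of $N$ independent copies of $T+\bar T$, and $Q_{A'}(Y)$, $Y_0$, $Y_n$ are independent. Lemma 4.1 with $p=4$ gives $NE|T|^4=O(1/N)$, which is Liapunov's condition.

*Step 2: the variance.* For retained pairs $s<t$ and $s'<t'$,

$$E(Y_s\bar Y_t\bar Y_{s'}Y_{t'})=E(Y_s\bar Y_{s'})\,E(\bar Y_tY_{t'}),$$

and likewise for any other placement of the conjugates. Indeed, if $|t-t'|>m$, the factor with the largest index is independent of the others, and both sides vanish. Otherwise $\{t,t'\}$ is at distance more than $m$ from $\{s,s'\}$.

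Group the terms by $v=s-s'$, $w=t-t'$ and $r=t-s$. Only $|v|,|w|\le m$ contribute, and each admissible triple occurs $\ell-O(1/h)\sim\ell$ times. By (4.4) and the continuity of $\kappa$,

$$NE|T|^2=\sum_{v,w}\gamma_Y(v)\overline{\gamma_Y(w)}z^{w-v}\;h\!\!\sum_{0<r\le M/h}\!\!\kappa^2(rh)+o(1)\to(2\pi g(\lambda_0))^2\int_0^M\kappa^2.$$

In the same way,

$$NET^2=O(1)\cdot h\!\!\sum_{0<r\le M/h}\!\!\kappa^2(rh)z^{2r}+o(1).$$

If $z^2\ne1$, this tends to zero: multiply the sum by $1-z^2$, sum by parts, and use the uniform continuity of $\kappa^2$ on $[0,M]$. If $z^2=1$, then $Y$ and $z$ are real, and the grouping gives the same limit for $NET^2$ as for $NE|T|^2$. In both cases,

$$\operatorname{Var}Q_{A'}(Y)=2NE|T|^2+2N\operatorname{Re}ET^2\to(1+\eta)(2\pi g(\lambda_0))^2\int_{-M}^M\kappa^2.$$

So $Q_{A'}(Y)$ is asymptotically normal with this variance. By Lemma 4.1 and (4.5), $\limsup_n\|Q_A(Y)-Q_{A'}(Y)\|_2\to0$ as $M\to\infty$. This proves the lemma for such $Y$.

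*Step 3: general $Y$.* Put $U_t=E(Y_t|\varepsilon_{t-m},\dots,\varepsilon_t)$. Jensen's inequality gives $\delta_{j,4}(U)\le\delta_{j,4}(Y)$, so

$$\delta_{j,4}(Y-U)\le2\min\{\delta_{j,4}(Y),\|Y_0-U_0\|_4\}.$$

By martingale convergence and dominated convergence, $\Theta_4(Y-U)\to0$ as $m\to\infty$. Truncating $U_t$ at level $R$ and recentering changes $U$ by at most $2(m+1)\|U_0\mathbf 1(|U_0|>R)\|_4$ in $\Theta_4$. Hence there are processes $U$ as in Step 1, real if $Y$ is, with $\Theta_4(Y-U)$ arbitrarily small.

By Lemma 4.1 and (4.2), once $\Theta_4(Y-U)\le1$, each of

$$\|Q_A(Y)-Q_A(U)\|_2,\qquad\|Y_t-U_t\|_2,\qquad\big|\sqrt{g(\lambda_0)}-\sqrt{g_U(\lambda_0)}\big|$$

is at most $C\,\Theta_4(Y-U)$, with $C$ independent of $n$ and $U$. The conclusions therefore pass from $U$ to $Y$. $\square$

**Proof of Theorem 3.1:** Put $\theta_j=\lambda_j-\lambda_0$, $u_j=\theta_j/h$ and $B_n=Y_n-Y_0$. Since $e^{in\lambda_j}=1$, summation by parts in (D) gives

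$$e^{i\theta_j}d_X(\lambda_j)=(e^{i\theta_j}-1)\,d_Y(\lambda_j)+B_n.$$

Substituting in (1.1), we obtain the exact identity

$$2\pi n\hat f_n(\lambda_0)=\sqrt{nh^3}\sum_{s,t}A_{st}Y_s\bar Y_t+2\operatorname{Re}(\bar B_n\Lambda_n)+\frac{|B_n|^2}{nh}\sum_jK(u_j).\tag{4.6}$$

Here $A_{st}=\sqrt{h/n}\,b_{t-s}z^{t-s}$, and

$$b_r=\frac1{nh}\sum_jK(u_j)\Big|\frac{e^{ihu_j}-1}h\Big|^2e^{irhu_j},\qquad\Lambda_n=\frac1n\sum_jK_h(\theta_j)(e^{i\theta_j}-1)\,d_Y(\lambda_j).$$

It remains to evaluate some Riemann sums. The $u_j$ have spacing $2\pi/(nh)\to0$. Suppose that $|\Phi_n(u)|\le C(1+u^2)H(|u|)$ and that, for almost every $u$, $\Phi_n(v_n)\to\Phi(u)$ whenever $v_n\to u$. Dominated convergence for the associated step functions then gives

$$\frac1{nh}\sum_j\Phi_n(u_j)\to\frac1{2\pi}\int\Phi.\tag{4.7}$$

Monotonicity of $H$ gives $H(u)\le Cu^{-3}$, so $(1+u^4)K^2(u)$ also obeys the required bound.

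By (4.7), $(nh)^{-1}\sum_jK(u_j)\to1/2\pi$. Also, whenever $rh\to x$,

$$b_r\to\kappa(x):=\frac1{2\pi}\int u^2K(u)e^{iux}\,du.$$

The function $\kappa$ is real, even and continuous, so the first half of (4.4) holds. Plancherel's theorem gives $\int\kappa^2=(2\pi)^{-1}\int u^4K^2du$.

Let $J$ be the set of the $n$ indices with $\theta_j\in(-\pi,\pi]$, and put $W_j=\sum_{l\in\mathbb Z}K_h(\theta_j+2\pi l)$. The bound on $H$ gives $W_j=K_h(\theta_j)+O(h^2)$ uniformly on $J$. By (4.7) and the triangle inequality in $\ell^2$,

$$S_p:=\frac1n\sum_{j\in J}W_j^2|e^{i\theta_j}-1|^{2p}\sim\frac{h^{2p-1}}{2\pi}\int u^{2p}K^2du,\qquad p=1,2.$$

The matrix $A$ is circulant, since $h^2b_rz^r=n^{-1}\sum_{j\in J}W_j|e^{i\theta_j}-1|^2e^{ir\lambda_j}$. Parseval's identity thus gives $|A|^2=h^{-3}S_2\to\int\kappa^2$, which completes (4.4).

Parseval's identity also shows that $\Lambda_n=\sum_tc_tY_t$ with $\sum_t|c_t|^2=S_1=O(h)$. By Lemma 4.1, $\|\bar B_n\Lambda_n\|_2\le\|B_n\|_4\|\Lambda_n\|_4=O(\sqrt h)$. Centering (4.6) now yields

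$$n\big(\hat f_n(\lambda_0)-E\hat f_n(\lambda_0)\big)=\frac{\sqrt{nh^3}}{2\pi}\,Q_A(Y)+\frac{|B_n|^2-E|B_n|^2}{4\pi^2}+o_{L_2}(1).\tag{4.8}$$

The second term is bounded in $L_2$, $E|B_n|^2\to2E|Y_0|^2$, and $\sigma^2/4\pi^2=\tau^2$. Both assertions follow from Lemma 4.2. $\square$

**Proof of Theorem 3.2:** We may take $\mu=0$. Subtracting $\bar X_n$ replaces $d_X(\lambda_j)$ by zero when $n$ divides $j$, and leaves it unchanged otherwise. So $n\hat f_n(\lambda_0)$ changes by $W_0|d_X(0)|^2/(2\pi n)$.

If $\lambda_0=0$, then $d_X(0)=B_n$ and $W_0=O(1/h)$, so the change is $O(1/(nh))$ in $L_2$. If $\lambda_0\ne0$, then $W_0=O(h^2)$, while $\|d_X(0)\|_4^2=O(n)$ by Lemma 4.1, so the change is $O(h^2)$ in $L_2$. In either case (4.8) remains valid. $\square$

**Proof of Proposition 3.2:** Choose $\alpha$ and then $\beta$ with

$$\delta/2<\alpha<\min(\delta,1/6),\qquad\alpha/2<\beta<\alpha-\delta/4.$$

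Put $n_k=2^k$, $L_k=\lceil n_k^\alpha\rceil$ and $a_k=n_k^{1/4-\beta}$. Take mutually independent variables $e_t\sim N(0,1)$ and $\zeta_{k,t}$, where $\zeta_{k,t}=\pm1$ with probability $1/(2n_k)$ each and $\zeta_{k,t}=0$ otherwise. Define

$$X_t=e_t-e_{t-1}+\sum_{k\ge1}a_k(\zeta_{k,t}-\zeta_{k,t-L_k}).$$

Since $\|a_k\zeta_{k,t}\|_4=n_k^{-\beta}$, the series converges in $L_4$. The process is causal in $\varepsilon_t=(e_t,\zeta_{1,t},\zeta_{2,t},\dots)$, which can be coded as one real variable, and

$$\sum_j(1+j)^{1/2}\delta_{j,4}(X)\le C+C\sum_kn_k^{\alpha/2-\beta}<\infty.$$

Cumulants add over independent components, so the fourth order cumulants have absolute sum at most $C\sum_kn_k^{-4\beta}$. The spectral density is given by

$$2\pi f(\lambda)=|1-e^{i\lambda}|^2+\sum_k\frac{a_k^2}{n_k}|1-e^{iL_k\lambda}|^2.$$

As $4\alpha-2\beta<1/2$, we have $\sum_ka_k^2L_k^4/n_k<\infty$, so $f\in\mathcal C^{(4)}$. Its only zero in $[-\pi,\pi]$ is $0$, and $f''(0)>0$. Thus (P) holds.

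Now let $n=n_k$. Write $X=X'+U$, where $U$ is the $k$th term of the series; it is independent of $X'$. Let $\Psi(x)$ denote $\sqrt{n/h^3}\,\hat f_n(0)$ computed from data $x$. This is a quadratic form in $x$.

Consider the variables $\zeta_{k,t}$, $1-L_k\le t\le n$. With probability tending to $1/e$ they all vanish, and then $U=0$ on the sample. With probability tending to $1/e$ exactly one is nonzero and its index lies in $[1,n-L_k]$. In that case $U$ equals a vector $y$ whose two signs are equally likely, and $|d_y(\lambda)|=a_k|1-e^{iL_k\lambda}|$. Since $L_kh\to0$, (4.7) gives

$$\rho_k:=\Psi(y)\sim\frac{a_k^2L_k^2\sqrt{h/n}}{4\pi^2}\int u^2K\,du.$$

So $|\rho_k|$ is of order $n^{2\alpha-2\beta-\delta/2}$, which tends to infinity.

For every $x$, the average of $\Psi(x+y)$ and $\Psi(x-y)$ is $\Psi(x)+\rho_k$. An interval of length less than $|\rho_k|$ therefore either misses $\Psi(x)$, or misses one of $\Psi(x\pm y)$ for every such $y$. Conditioning on $X'=x$, we see that $\Psi(X)$ falls outside any such interval with probability at least $1/(2e)-o(1)$. This rules out tightness under any centering. $\square$
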